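# The Sample Complexity of Cutting Planes for Discriminative Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative clustering looks for binary labels that are almost a linear function of the data, usually through a semidefinite relaxation. This relaxation stays tight under irrelevant dimensions, or under bounded noise along the clustered direction, but not under both. We determine how much cutting planes can repair. Given $n$ observations with $d$ irrelevant Gaussian dimensions and a small constant noise level, we add every valid inequality that involves at most $r$ observations. We show that (a) for all $3\le r\le cd$, the solutions remain far from the true label matrix up to $n=\exp(cd/\log r)$; (b) this exponent is optimal up to a constant, while $O(d)$ observations suffice once $r\ge Cd$; (c) for triangle inequalities, the threshold in the small-noise limit is $n=(27/16)^{d/4+o(d)}$; and (d) a sum-of-squares relaxation of constant degree needs only polynomially many observations.

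## 1. Introduction

In high dimension, clusters are often visible along only a few directions. Discriminative clustering (Xu et al., 2004; Bach and Harchaoui, 2007) searches for the labels and the direction together, by asking for a vector $y\in\{-1,1\}^n$ close to the column space of the centered data matrix. Let $H$ be the orthogonal projection onto that space. Replacing $yy^\top$ by a matrix variable gives the relaxation

$$
\min_{Y\succcurlyeq0,\ \operatorname{diag}(Y)=1}J(Y),\qquad J(Y)=\frac1n\operatorname{tr}Y(I_n-H).\tag{1}
$$

Flammarion, Palaniappan and Bach (2017) gave the first guarantees for (1). They treat perfectly clustered data with $d$ irrelevant dimensions, where polynomially many samples suffice, and one-dimensional data with bounded noise. They suggest that the two models could be combined, and that solutions should remain close to rank one under perturbation. They also show that a direct relaxation with no balancing parameter is trivial.

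Later work has located several polynomial thresholds. Solutions of (1) with zero cost correspond to ellipsoids through the data (Saunderson et al., 2012). Such ellipsoids exist for up to about $d^2/4$ Gaussian points (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026). For Gaussian mixtures with unknown covariance, Davis et al. (2021) give a spectral method using about $d^2$ samples. They also deduce from Ghosh et al. (2020) that sum-of-squares relaxations fail below about $d^{3/2}$ samples.

A short computation in Section 2 shows that (1) is not tight when the two models are combined, however large $n$ is. The standard remedy is to add valid inequalities on a few observations at a time, such as triangle or hypermetric inequalities (Deza and Laurent, 1997). This is very effective for $K$-means (De Rosa and Khajavirad, 2020).

The limits of such inequalities have mostly been studied on constructed instances. Feige and Schechtman (2002) use points on a sphere against triangle inequalities for Max-Cut. Khot and Saket (2009) and Raghavendra and Steurer (2009) handle all local inequalities through unique games instances, of a kind that constant-degree sum-of-squares solves (Barak et al., 2012). For the statistical model considered here, we know of no earlier superpolynomial lower bound on the sample size needed by these relaxations.

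Our contributions are the following.

- In Section 3.1, we show that all valid inequalities on $r\le cd$ observations, taken together, do not restore tightness below $\exp(cd/\log r)$ samples.
- In Section 3.2, we prove a matching upper bound. We also show that the sample complexity drops to $O(d)$ when $r\ge Cd$.
- In Section 3.3, we find the exact exponent for triangle inequalities.
- In Section 3.4, we show that degree-8 sum-of-squares needs only polynomially many samples.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the law of the noise $\xi$ below. "With high probability" means with probability tending to one as $d\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\varepsilon\|_n^2=\frac1n\sum_i\|\varepsilon_i\|^2$ for a family of vectors, and $\bar z$ for the mean of a family $(z_i)$.

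## 2. Convex Relaxations with Local Constraints

### 2.1 Model

Let $y\in\{-1,1\}^n$ be balanced, and let $\Pi_n=I_n-\frac1n1_n1_n^\top$. We observe

$$
X=\Pi_n\,[\,y+\sigma\xi,\ Z\,]\in\mathbb R^{n\times(d+1)}.
$$

The rows $z_i$ of $Z$ are independent with law $\gamma=\mathcal N(0,I_d)$. The noise level $\sigma\in(0,1]$ is fixed. The $\xi_i$ are i.i.d., independent of $Z$, and symmetric, with unit variance and finite fourth moment. An invertible linear transformation of the features leaves $H$ unchanged. The model therefore includes balanced mixtures of two Gaussians with a common unknown covariance.

We call $u_1,\dots,u_n$ *Gram vectors* of $Y$ if $Y_{ij}=\langle u_i,u_j\rangle$. With $x_i$ denoting the rows of $X$,

$$
J(Y)=\min_B\frac1n\sum_i\|u_i-Bx_i\|^2.
$$

We measure the quality of a feasible $Y$ by its *overlap*

$$
\omega(Y)=\frac{y^\top Yy}{n^2}=1-\min_a\frac1n\sum_i\|u_i-y_ia\|^2\in[0,1].
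$$

It equals one only for $Y=yy^\top$. When it is close to one, the principal eigenvector of $Y$ is close to $\pm y/\sqrt n$.

### 2.2 Failure of the standard relaxation

A matrix of very small cost has small overlap. The proof is in Appendix A.

**Lemma 1.** *Let $n\ge Cd$. With high probability, every $Y\succcurlyeq0$ with unit diagonal satisfies*

$$
\omega(Y)\le\frac C\sigma\Big(\sqrt{J(Y)}+\sqrt{d/n}\Big).
$$

Let $\hat Z$ have rows $\hat z_i=z_i/\|z_i\|$. Fitting $\hat z_i$ by $(z_i-\bar z)/\sqrt d$ gives

$$
J(\hat Z\hat Z^\top)\le\frac2n\sum_i\Big(1-\frac{\|z_i\|}{\sqrt d}\Big)^2+\frac{2\|\bar z\|^2}d.\tag{2}
$$

The right-hand side has expectation at most $4/d+2/n$. Hence all solutions of (1) have overlap $o(1)$ whenever $n/d\to\infty$.

### 2.3 Adding cutting planes

Let $\mathrm{CUT}_m=\operatorname{conv}\{tt^\top:t\in\{-1,1\}^m\}$, and define

$$
\mathcal C_r=\big\{Y\succcurlyeq0:\ Y_{SS}\in\mathrm{CUT}_{|S|}\text{ for all }S\subseteq\{1,\dots,n\}\text{ with }|S|\le r\big\}.
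$$

We study

$$
\min_{Y\in\mathcal C_r}J(Y).\tag{3}
$$

This is the tightest relaxation obtainable from (1) by adding valid convex constraints on principal submatrices of order at most $r$. We place no limit on the number of constraints or on the cost of checking them. The case $r=3$ adds the triangle inequalities, and $r=n$ is the exact problem.

## 3. Theoretical Analysis

### 3.1 Lower bound

After a small shrinkage, the matrix $\hat Z\hat Z^\top$ satisfies every local constraint. The proof is in Appendix B.

**Proposition 2.** *Let $\theta\in(0,1/2]$ and $n\ge Cd$, and assume*

$$
3\le r\le c\,\theta^2d,\qquad\log n\le\frac{c\,\theta\,d}{\log(r/\theta)}.
$$

*With high probability:*

*(a) The matrix $Y^\circ=(1-\theta)\hat Z\hat Z^\top+\theta I_n$ belongs to $\mathcal C_r$, and $J(Y^\circ)\le2\theta$.*

*(b) Every solution of (3) has overlap at most $C(\sqrt\theta+\sqrt{d/n})/\sigma$.*

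We comment on three aspects of this result.

- **Dependence on $r$.** A direct argument would ask every $r\times r$ submatrix to be close to the identity in operator norm. This works only for $\log n\lesssim d/r$. Proposition 2 goes much further: even for $r$ proportional to $d$, it allows $\exp(\Omega(d/\log d))$ samples.
- **Proof technique.** After a correction of small operator norm, every set of $r$ observations can be ordered so that each is nearly orthogonal to the span of the earlier ones. We then draw signs in this order with linear conditional means, as Qaqish (2003) does to simulate correlated binary variables. The logarithm comes from truncating these means, as in the rounding of Charikar and Wirth (2004).
- **No use of the labels.** The matrix $Y^\circ$ depends only on the irrelevant dimensions. It is within $2\theta$ of the optimum, and its cost bound also holds if the clustered column is deleted.

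### 3.2 Matching upper bound

The next result is proved in Appendix C.

**Proposition 3.** *Let $n\ge Cd$ and $r\ge3$. Assume that $\log n\ge Cd/\log r$ or that $r\ge Cd$. With high probability, every solution of (3) has overlap at least $1-C\sigma^2$.*

Taking $\theta$ to be a small multiple of $\sigma^2$ in Proposition 2 gives our main conclusion.

**Corollary 4.** *Fix $\sigma\le c$ and let $3\le r\le c\sigma^4d$. With high probability, every solution $Y$ of (3) satisfies*

$$
\begin{aligned}
\omega(Y)&\le0.1&&\text{if }\ Cd/\sigma^2\le n\le\exp\big(c\sigma^2d/\log(r/\sigma)\big),\\
\omega(Y)&\ge0.9&&\text{if }\ n\ge\exp(Cd/\log r).
\end{aligned}
$$

- **Scaling between $n$, $d$ and $r$.** At a fixed small noise level, the sample complexity is $\exp(\Theta(d/\log r))$ until $r$ is a small multiple of $d$. Increasing $r$ by a further constant factor reduces it to $O(d)$.
- **Proof technique.** We index groups of observations by a net of a sphere of dimension about $\log r$. The average label in a group is bounded, so it cannot depend linearly on the index. This obstruction underlies the logarithmic Grothendieck constant of complete graphs (Alon et al., 2006; Khot and O'Donnell, 2009). We make it stable under perturbations of constant size, and find the groups in the sample with a likelihood encoder (Song et al., 2016).

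### 3.3 Triangle inequalities

For $r=3$ we obtain the exact exponent. Let $\kappa_*=\frac14\log\frac{27}{16}$, so that $e^{\kappa_*}\approx1.14$.

**Proposition 5.** *Fix $\kappa>0$. With high probability:*

*(a) If $\kappa<\kappa_*$, $n\le e^{\kappa d}$ and $n/d\to\infty$, every solution of (3) with $r=3$ has overlap $o(1)$.*

*(b) If $\kappa>\kappa_*$ and $n\ge e^{\kappa d}$, every such solution has overlap at least $1-C_\kappa\sigma^2$.*

Below the threshold no constant noise level is tolerated, and above it every sufficiently small one is. Part (a) is proved in Appendix D and part (b) in Appendix C.

The number $(27/16)^{d/4}$ is also the list size of the triple sieve for lattice problems (Bai et al., 2016; Herold and Kirshanova, 2017). The geometry is the same: a triangle inequality is violated exactly when $\|u_i\pm u_j\pm u_k\|<1$ for some choice of signs.

### 3.4 Comparison with sum-of-squares

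The lower bound is specific to local constraints. The degree-8 sum-of-squares relaxation minimizes $J(\tilde{\mathbb E}\,tt^\top)$ over degree-8 pseudo-expectations on $\{-1,1\}^n$. A moment argument in the style of Barak et al. (2012) gives the following (Appendix E).

**Proposition 6.** *If $n\ge d^C$, then with high probability every solution of the degree-8 relaxation has overlap at least $1-C\sigma^2$.*

### 3.5 Discussion

**The balance-free relaxation.** The direct relaxation of Flammarion et al. (2017, Section 2.3) minimizes $R(Y)=1-\operatorname{tr}(YH)/\operatorname{tr}(Y\Pi_n)$. Since $0\le R\le J$, the matrix $Y^\circ$ is also within $2\theta$ of its optimum over $\mathcal C_r$. Our upper bounds carry over as well, with $\omega(Y)$ divided by $\operatorname{tr}(Y\Pi_n)/n$; see the remark after Lemma 10.

**Scope.** Our lower bounds concern tightness. They rule out solutions close to $yy^\top$, and any rounding guarantee that holds for all $2\theta$-optimal points. They do not exclude that an eigenvector of the exact optimizer, carrying a small fraction of its trace, is correlated with $y$. They also do not cover lifted relaxations with consistent higher-order moments.

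## 4. Conclusion

With both irrelevant dimensions and small constant noise, inequalities on $r\le cd$ observations make discriminative clustering nearly tight at $\exp(\Theta(d/\log r))$ samples, and no sooner. We have not optimized the constants, and those of Proposition 3 are very large. The exact dependence on $\sigma$, and the analogous threshold for Sherali–Adams constraints, remain open.

## Appendix A. Proof of Lemma 1

We use the following bound (Davidson and Szarek, 2001). For $m\le m'$, the singular values of an $m\times m'$ standard Gaussian matrix are all within $\sqrt m+s$ of $\sqrt{m'}$, with probability at least $1-2e^{-s^2/2}$.

Let $\psi_i=y_i\operatorname{sign}(\xi_i)$. By symmetry, $\mathbb E\psi_i=0$ and $\mathbb E\,\psi_i(y_i+\sigma\xi_i)^2=2\sigma\mathbb E|\xi_1|$. Let $\eta=C\sqrt{d/n}$, where $n/d$ is large enough that $\eta\le1/2$. With high probability, $\|\xi\|_n^2\le2$, $|\bar\psi|\le\eta$, and

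$$
\begin{gathered}
\Big\|\frac1n\sum_ix_ix_i^\top-I-\sigma^2e_1e_1^\top\Big\|\le\eta,\qquad
\Big\|\frac1n\sum_iy_ix_i-e_1\Big\|\le\eta,\\
\Big\|\frac1n\sum_i\psi_ix_ix_i^\top-2\sigma\mathbb E|\xi_1|\,e_1e_1^\top\Big\|\le\eta.
\end{gathered}\tag{4}
$$

Indeed, before centering, the averages involving only $\xi$ are controlled by Chebyshev's inequality. Given $\xi$, the averages that are linear in $Z$ are Gaussian vectors with covariance $O(1/n)I_d$. The blocks that are quadratic in $Z$ are controlled by the singular value bound, applied separately for each value of $\psi_i$. Centering changes each quantity by $O(\sqrt{d/n})$.

Let $u_i=Bx_i+\varepsilon_i$ be the least-squares fit of the Gram vectors, and write $J=J(Y)=\|\varepsilon\|_n^2\le1$. Since $\|Bx\|_n\le1$, (4) gives $\|B\|_F^2\le2$. Since $\|u_i\|=1$, the Cauchy–Schwarz inequality gives

$$
\frac1n\sum_i\psi_i\|Bx_i\|^2\le\bar\psi+\frac1n\sum_i\|\varepsilon_i\|\big(1+\|Bx_i\|\big)\le\eta+2\sqrt J.
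$$

By (4), it follows that $2\sigma\mathbb E|\xi_1|\,\|Be_1\|^2\le3\eta+2\sqrt J$. Finally,

$$
\sqrt{\omega(Y)}=\Big\|\frac1n\sum_iy_iu_i\Big\|\le\|Be_1\|+\sqrt2\,\eta+\sqrt J.
$$

Squaring proves the lemma. ∎

## Appendix B. Proof of Proposition 2

### B.1 Auxiliary lemmas

The first lemma is a standard consequence of the arcsine formula.

**Lemma 7.** *If $E$ is a symmetric $m\times m$ matrix with zero diagonal and $\|E\|\le1/2$, then $I+E\in\mathrm{CUT}_m$.*

*Proof.* The $k$-th entrywise power of $E$ has norm at most $\|E\|^k$. The matrix $E'$ with entries $\sin(\pi E_{ij}/2)$ therefore has norm at most $\sinh(\pi/4)<1$. The signs of a Gaussian vector with covariance $I+E'$ have second-moment matrix $I+E$. ∎

**Lemma 8.** *Let $G=LL^\top$ be the Cholesky factorization of a positive definite $m\times m$ matrix with unit diagonal. Assume that $\sum_{j<i}L_{ij}^2\le\tau\le1/4$ for all $i$. Then some $Y'\in\mathrm{CUT}_m$ satisfies*

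$$
\max_{i,j}|Y'_{ij}-G_{ij}|\le18\,e^{-1/(11\tau)}.
$$

*Proof.* We define random variables $w_i$ and $\zeta_i$ successively. Let $\mu_i=\sum_{j<i}L_{ij}\zeta_j$. If $|\mu_i|\le1$, draw $w_i\in\{-1,1\}$ with conditional mean $\mu_i$. Otherwise set $w_i=\mu_i$. In both cases let $\zeta_i=(w_i-\mu_i)/L_{ii}$.

Then $w=L\zeta$, and the $\zeta_i$ are martingale differences with $\zeta_i^2\le4/(1-\tau)\le16/3$. Azuma's inequality gives $\mathbb P(\mu_i^2>s)\le2e^{-s/(11\tau)}$. Integrating over $s\ge1$,

$$
0\le\mathbb Ew_i^2-1=\mathbb E(\mu_i^2-1)_+\le\delta:=6e^{-1/(11\tau)}.
$$

Let $\lambda_j=\mathbb E\zeta_j^2$. Martingale differences are orthogonal, so $\mathbb Eww^\top=L\operatorname{Diag}(\lambda)L^\top$. In particular,

$$
\sum_{j\le i}L_{ij}^2(\lambda_j-1)=\mathbb Ew_i^2-1.
$$

At an index maximizing $|\lambda_i-1|$, this gives $(1-2\tau)|\lambda_i-1|\le\delta$. Thus $|\lambda_j-1|\le2\delta$ for all $j$. The rows of $L$ are unit vectors, so $|\mathbb Ew_iw_j-G_{ij}|\le2\delta$.

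Set $t_i=\operatorname{sign}(w_i)$. Since $|w_i|\ge1$,

$$
|w_iw_j-t_it_j|=|w_iw_j|-1\le\tfrac12(w_i^2-1)+\tfrac12(w_j^2-1).
$$

Hence $Y'=\mathbb E\,tt^\top$ is entrywise within $3\delta$ of $G$. ∎

Write $\kappa=(\log n)/d$, and let $\hat Z_S$ consist of the rows of $\hat Z$ indexed by $S$.

**Lemma 9.** *Let $n\ge3$. With probability at least $1-1/(n-1)$, we have $|1-\|z_i\|/\sqrt d|\le5\sqrt\kappa$ for all $i$. Moreover, for every $S$ of size $m\le d$, we can write $\hat Z_S=B+R$, where the singular values of $B$ are within $3\sqrt{m/d}$ of one and $\|R\|_F^2\le49\kappa m$.*

*Proof.* Let $\mathcal B_m$ be the set of $m\times d$ matrices with such singular values. By the bound in Appendix A, $Z_S/\sqrt d\in\mathcal B_m$ with probability at least $1/2$. By Gaussian isoperimetry, its Frobenius distance to $\mathcal B_m$ exceeds $2\sqrt{\kappa m}$ with probability at most $n^{-2m}$. A union bound over all $S$ costs $\sum_{m\ge1}n^{-m}$.

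The case $m=1$ gives $|1-\|z_i\|/\sqrt d|\le3/\sqrt d+2\sqrt\kappa\le5\sqrt\kappa$. Therefore $\|\hat Z_S-Z_S/\sqrt d\|_F\le5\sqrt{\kappa m}$, and the triangle inequality concludes. ∎

### B.2 Proof of the proposition

We work on the event of Lemma 9 and fix $S$ with $|S|\le r$. We must show that $Y^\circ_{SS}\in\mathrm{CUT}_{|S|}$.

**Step 1: ordering the points.** Set $S_0=S$. Given a nonempty $S_l$, write $\hat Z_{S_l}=B+R$ as in Lemma 9. Then $\|B\|\le2$, and

$$
\hat Z_{S_l}\hat Z_{S_l}^\top=BB^\top+\hat Z_{S_l}R^\top+RB^\top.
$$

For $i\in S_l$, let $a_i=R^\top e_i$ and $b_i=RB^\top e_i$. We have

$$
\sum_{i\in S_l}\big(\|a_i\|^2+\|b_i\|^2\big)\le5\|R\|_F^2\le245\kappa|S_l|.
$$

Let $S_{l+1}$ be the set of $i\in S_l$ with $\|a_i\|^2+\|b_i\|^2>490\kappa$. Then $|S_{l+1}|\le|S_l|/2$.

Define $E_l$ from $BB^\top-I$ by erasing the diagonal and the block $S_{l+1}\times S_{l+1}$, and padding with zeros to a matrix on $S$. The erased part is block diagonal, so its norm is at most $\|BB^\top-I\|\le9\sqrt{|S_l|/d}$. Thus $E=\sum_lE_l$ has zero diagonal and, for $c$ small enough,

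$$
\|E\|\le18\sum_l\sqrt{|S_l|/d}\le62\sqrt{r/d}\le\theta/16.
$$

Order $S$ so that, for each $l$, the points of $S_{l+1}$ precede those of $S_l\setminus S_{l+1}$. Take $i\in S_l\setminus S_{l+1}$, and let $P\subseteq S_l$ be the set of its predecessors. Only $E_l$ contributes to the entries $E_{ji}$ with $j\in P$. With $a_i$ and $b_i$ taken from stage $l$, we get

$$
(\hat Z_S\hat Z_S^\top-E)_{P,i}=\hat Z_Pa_i+(b_i)_P,\qquad\|a_i\|^2+\|b_i\|^2\le490\kappa.\tag{5}
$$

**Step 2: bounding the Cholesky factor.** Let $\beta=(1-\theta)/(1-\theta/2)$ and

$$
G=\beta(\hat Z_S\hat Z_S^\top-E)+(1-\beta)I.
$$

This matrix has unit diagonal. Since $1-\beta\ge\theta/2$, it satisfies $G\succcurlyeq\beta(\hat Z_S\hat Z_S^\top+\frac\theta4I)$.

With $i$ and $P$ as above, set $M=[\hat Z_P,\ \frac{\sqrt\theta}2I]$ and $v=(a_i,\ \frac2{\sqrt\theta}(b_i)_P)$. Then $G_{PP}\succcurlyeq\beta MM^\top$, and $G_{P,i}=\beta Mv$ by (5). The Cholesky factor of $G$ therefore satisfies

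$$
\sum_{j\in P}L_{ij}^2=G_{P,i}^\top G_{PP}^{-1}G_{P,i}\le v^\top M^\top(MM^\top)^{-1}Mv\le\|v\|^2\le\tau:=\frac{1960\,\kappa}\theta.
$$

**Step 3: absorbing the errors.** By assumption, $\tau\le1960c/\log(r/\theta)$. For $c$ small enough, we have $\tau\le1/4$ and $18e^{-1/(11\tau)}\le\theta/(8r)$. Lemma 8 then gives $G=Y'+\Delta$, where $Y'\in\mathrm{CUT}_{|S|}$, $\Delta$ has zero diagonal, and $\|\Delta\|\le\theta/8$. Now

$$
Y^\circ_{SS}=\Big(1-\frac\theta2\Big)Y'+\frac\theta2\,(I+E''),\qquad E''=\frac2\theta\Big[\Big(1-\frac\theta2\Big)\Delta+(1-\theta)E\Big].
$$

Since $\|E''\|\le3/8$, Lemma 7 shows that $Y^\circ_{SS}\in\mathrm{CUT}_{|S|}$. Hence $Y^\circ\in\mathcal C_r$.

**Step 4: the cost.** With high probability $\|\bar z\|^2\le2d/n$. By (2) and Lemma 9, $J(Y^\circ)\le\theta+50\kappa+4/n\le2\theta$. This proves (a), and (b) follows from Lemma 1. ∎

## Appendix C. Proofs of Propositions 3 and 5(b)

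### C.1 Rigid samples

Call points $z_1,\dots,z_n$ *$(r,K)$-rigid* if, for the Gram vectors $u_i$ of any matrix in $\mathcal C_r$, every decomposition $u_i=b+Az_i+\varepsilon_i$ satisfies

$$
\|A\|_F^2\le K\|\varepsilon\|_n^2.
$$

**Lemma 10.** *Assume the event of Appendix A, and assume that $(z_i)_{i:y_i=1}$ is $(r,K)$-rigid with $K\ge1$. Then every $Y\in\mathcal C_r$ with $J(Y)\le J(yy^\top)$ has $\omega(Y)\ge1-CK\sigma^2$.*

*Proof.* Fitting $y$ by the first column of $X$ gives $J(yy^\top)\le2\sigma^2$. The least-squares fit of the Gram vectors of $Y$ is

$$
u_i=\big(y_i+\sigma(\xi_i-\bar\xi)\big)a+A(z_i-\bar z)+\varepsilon_i,
$$

with $\|a\|^2\le2$ and $\|\varepsilon\|_n^2\le2\sigma^2$. On the cluster $y_i=1$, this is a constant plus $Az_i$ plus the residual $\sigma\xi_ia+\varepsilon_i$. Rigidity gives $\|A\|_F^2\le CK\sigma^2$. By (4), $\frac1n\sum_i\|u_i-y_ia\|^2\le CK\sigma^2$. ∎

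The inequality defining rigidity is unchanged by translating and rescaling the $u_i$. For the balance-free objective, the same proof therefore applies to $(u_i-\bar u)/\|u-\bar u\|_n$.

In the rest of this appendix, $z_1,\dots,z_n$ is a standard Gaussian sample.

### C.2 Constraints on $Cd$ points

**Lemma 11.** *If $n,r\ge Cd$, the sample is $(r,128)$-rigid with high probability.*

*Proof.* A union of two parallel slabs of width $1/2$ has Gaussian measure at most $0.4$. These sets form a class of VC dimension $O(d)$. Take a block of $n_0=\lceil Cd\rceil$ points. With high probability, none of these sets contains more than half of the block. In that case, for every $a\in\mathbb R^d$ and every sequence $(s_i)$ taking at most two values,

$$
\frac1{n_0}\sum_{i\in\text{block}}(s_i-\langle a,z_i\rangle)^2\ge\frac{\|a\|^2}{32}.
$$

On the block, $Y$ is a convex combination $\sum_l\lambda_lt^l(t^l)^\top$ with sign vectors $t^l$. Up to an isometry and padding with zeros, $u_i=(\sqrt{\lambda_l}\,t_i^l)_l$. Each coordinate of $u_i-b$ thus takes at most two values. Summing over coordinates, the mean of $\|\varepsilon_i\|^2$ on the block is at least $\|A\|_F^2/32$.

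Finally, take $\lfloor n/n_0\rfloor$ disjoint blocks. By Markov's inequality, with high probability at least half of them have this property, and these cover at least a quarter of the sample. ∎

### C.3 Constraints on three points

**Lemma 12.** *Fix $\kappa>\kappa_*$. If $n\ge e^{\kappa d}$, the sample is $(3,C_\kappa)$-rigid with high probability.*

*Proof.* Constants in this proof may depend on $\kappa$. Let $\Gamma$ be the $3\times3$ correlation matrix with $\Gamma_{12}=-a$ and $\Gamma_{13}=\Gamma_{23}=a$. Its determinant is $(1-2a)(1+a)^2$. Put

$$
I_3=-\tfrac12\log\det\Gamma,\qquad I_2=-\tfrac12\log(1-a^2).
$$

At $a=1/3$ we have $I_3=2\kappa_*$ and $I_2<\kappa_*$. We can thus fix $a\in(1/3,1/2)$ with $I_3<2\kappa$ and $I_2<\kappa$.

Let $Q=\mathcal N(0,\Gamma\otimes I_d)$. Let $\mathcal T$ be the set of triples whose Gram matrix, divided by $d$, is entrywise within $d^{-1/3}$ of $\Gamma$. Then $Q(\mathcal T^c)\le Ce^{-cd^{1/3}}$. Set $W=1_{\mathcal T}\,dQ/d\gamma^{\otimes3}$.

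Because $\operatorname{tr}(\Gamma^{-1}-I)\Gamma=0$, we have $W\le M_3=e^{d(I_3+o(1))}$. In the same way, the conditional expectation of $W$ given two of its arguments is at most $M_2=e^{d(I_2+o(1))}$. Given one argument, it is at most one.

Take three disjoint groups of $m=\lfloor n/3\rfloor$ indices. Give each triple $(i,j,k)$ in their product the weight $w_{ijk}=W(z_i,z_j,z_k)/m^3$. Grouping pairs of triples by their common indices gives, for any function $|\phi|\le1$,

$$
\operatorname{var}\sum_{i,j,k}w_{ijk}\,\phi(z_i,z_j,z_k)\le\frac3m+\frac{3M_2}{m^2}+\frac{M_3}{m^3}\le e^{-cd}.\tag{6}
$$

Let $D_i$ be $m$ times the total weight of the triples containing $i$. Then $\mathbb E[D_i|z_i]\le1$, and the same computation gives

$$
\mathbb E\operatorname{var}(D_i|z_i)\le\frac{2M_2}m+\frac{M_3}{m^2}\le e^{-cd}.
$$

Since $D\le2(D-1)^2$ for $D>2$, we get $\mathbb E[D_i1_{D_i>2}]\le2e^{-cd}$. Delete all triples containing an index with $D_i>2$. With high probability this removes weight at most $e^{-cd/2}$. Each index now carries weight at most $2/m$.

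On $\mathcal T$, the entries of $(z_i-z_k)(z_j-z_k)^\top$ are $O(d)$. Under $Q$, this matrix has mean $(1-3a)I_d$. Applying (6) to each entry, we obtain with high probability

$$
\Big\|\sum w_{ijk}(z_i-z_k)(z_j-z_k)^\top-(1-3a)I_d\Big\|=o(1).
$$

The triangle inequalities state that $\langle u_i-u_k,u_j-u_k\rangle\ge0$. Sum them with the weights $w_{ijk}$ and substitute $u_i=b+Az_i+\varepsilon_i$. We bound the terms containing $\varepsilon$ by Cauchy–Schwarz, using the weight bound $2/m$ and the fact that $\frac1nZ^\top Z\preccurlyeq2I_d$ with high probability. This gives

$$
0\le-(3a-1-o(1))\|A\|_F^2+C\|A\|_F\|\varepsilon\|_n+C\|\varepsilon\|_n^2,
$$

which proves the lemma. ∎

### C.4 Constraints on $r$ points

Let $(h_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma)$. We use the following standard facts (Janson, 1997).

- For $0<\rho<1$, the Mehler kernel $L_\rho(z,g)=\sum_\alpha\rho^{|\alpha|}h_\alpha(z)h_\alpha(g)$ is positive and has integral one in $g$.
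- The operator $T_\rho$ with this kernel satisfies $\|T_{1/2}F\|_{L^4}\le\|F\|_{L^2}$, also for vector-valued $F$. Moreover, $\mathbb Eh_\alpha^4\le9^{|\alpha|}$.
- Let $f_j$ be the $L^2$ norm of the degree-$j$ part of $F$. If $g,g'$ are standard Gaussian vectors with correlation $s$, then $\mathbb E\langle F(g),F(g')\rangle=\sum_jf_j^2s^j$.

Given Gram vectors $u_i$ of a matrix $Y\in\mathcal C_r$, write $v_i=u_i-\bar u$ and $V^2=\|v\|_n^2=1-\|\bar u\|^2$.

**Lemma 13.** *Let $r\ge8\cdot9^k$. For $g\in\mathbb R^d$, let $\pi(\cdot|g)$ be a probability on $\{1,\dots,n\}$, with $\int\pi(i|g)\,d\gamma(g)\le3/n$ for all $i$. Let $F(g)=\sum_i\pi(i|g)v_i$, let $f_j$ be as above, and let $f_{>k}^2=\sum_{j>k}f_j^2$. With $D_j=\binom{k+j-1}j$,*

$$
\frac{\sqrt k}2f_1\le2V+\sum_{j=2}^k\sqrt{D_j}\,f_j+3^{k/2}(f_0+f_{>k}).
$$

*Proof.* Let $\mathcal W$ be a $1$-net of the unit sphere of $\mathbb R^k$, of size at most $3^k$. Then $\max_{w\in\mathcal W}\langle w,x\rangle\ge\|x\|/2$ for all $x$.

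Set $N=4\cdot3^k$ and draw a $d\times k$ standard Gaussian matrix $\Xi$. For each $w\in\mathcal W$, draw a group of $N$ independent indices from $\pi(\cdot|\Xi w)$. Draw one more group of $N$ uniform indices. At most $r$ indices occur, so we can then draw signs $t_i$ on them with conditional second moments $Y_{ij}$.

Let $p(w)$ and $p_0$ be the average signs in these groups, and let $q(w)=p(w)-p_0$. Let $s$ be the sign of $p_0$, with $s=1$ if $p_0=0$. Since $|p(w)|\le1$ and $\mathbb Ep_0^2\ge\|\bar u\|^2$,

$$
s\,q(w)\le1-|p_0|\ \text{ for all }w,\qquad\mathbb E(1-|p_0|)^2\le1-\mathbb Ep_0^2\le V^2.\tag{7}
$$

Second moments of $q$ can be computed by replacing each $t_i$ with $u_i$. Under this replacement, $q(w)$ becomes $F(\Xi w)$ plus a sampling error. The error is centered given $\Xi$ and has mean square at most $4V^2/N$. Therefore

$$
\mathbb E\,q(w)q(w')=\sum_{j=1}^kf_j^2\langle w,w'\rangle^j+\Sigma_{ww'},\qquad\Sigma\succcurlyeq0,\quad\operatorname{tr}\Sigma\le V^2+3^k(f_0^2+f_{>k}^2).
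$$

Any random vector $q$ with $\mathbb Eqq^\top=\Phi\Phi^\top$ can be written as $q=\Phi\chi$ with $\mathbb E\chi\chi^\top=I$. To see this, take $\chi=\Phi^+q+(I-\Phi^+\Phi)g'$, where $\Phi^+$ is the pseudo-inverse and $g'$ is an independent standard Gaussian vector.

We apply this with $\Phi=[f_1\Phi_1,\dots,f_k\Phi_k,\Sigma^{1/2}]$. Here the rows of $\Phi_j$ are the unit vectors $w^{\otimes j}$, written in the space of symmetric tensors, which has dimension $D_j$. We obtain

$$
q(w)=\sum_{j=1}^kf_j\langle\chi_j,w^{\otimes j}\rangle+\varrho(w),\qquad\mathbb E\|\chi_j\|^2=D_j,\quad\mathbb E\|\varrho\|^2=\operatorname{tr}\Sigma.
$$

Choose $w\in\mathcal W$ with $s\langle\chi_1,w\rangle\ge\|\chi_1\|/2$. By (7),

$$
\tfrac12f_1\|\chi_1\|\le1-|p_0|+\sum_{j=2}^kf_j\|\chi_j\|+\|\varrho\|.
$$

Taking $L^2$ norms gives the claim. ∎

**Lemma 14.** *Let $1536\le k\le\log d$, $r\ge8\cdot9^k$ and $n\ge e^{6400d/k}$. Then the sample is $(r,C)$-rigid with high probability.*

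*Proof.* Set $\rho=8/\sqrt k$, so that $12\rho^2\le1/2$ and $n\ge e^{100\rho^2d}$. Define

$$
(K_sv)(g)=\frac1n\sum_iL_s(z_i,g)\,v_i,
$$

viewed as an operator from $(\mathbb R^n,\|\cdot\|_n)$ to $L^2(\gamma)$. It acts coordinatewise on families of vectors.

**Step 1: estimates on the sample.** Let $\mathbf G$ be the empirical Gram matrix of $(h_\alpha)_{|\alpha|\le k}$, and let $\eta=n^{-1/5}$. We claim that, with high probability,

$$
\|\mathbf G-I\|\le\eta,\qquad\|K_\rho1_n-1\|_{L^2}\le\eta,\qquad\|K_{2\rho}\|\le2.\tag{8}
$$

First, $\mathbb E\|\mathbf G-I\|_F^2\le9^k(d+1)^{2k}/n$. Second, $\mathbb E\|K_\rho1_n-1\|_{L^2}^2\le(1-\rho^2)^{-d}/n$.

Third, $K_{2\rho}K_{2\rho}^*$ is the average of the independent operators $\Psi_i\otimes\Psi_i$, where $\Psi_i=L_{2\rho}(z_i,\cdot)$. Its mean is $T_{4\rho^2}$, which has norm one. Its mean squared Hilbert–Schmidt deviation is at most

$$
\frac{\mathbb E\|\Psi_1\|_{L^2}^4}n\le\frac1n\Big(\sum_\alpha(12\rho^2)^{|\alpha|}\Big)^2=\frac{(1-12\rho^2)^{-2d}}n\le\frac{e^{48\rho^2d}}n.
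$$

All three bounds are at most $n^{-1/2}$ for large $d$, so Markov's inequality gives (8).

**Step 2: choice of $\pi$.** Let $\mathcal G=\{g:|K_\rho1_n(g)-1|\le n^{-1/10}\}$. By (8), $\gamma(\mathcal G^c)\le n^{-1/5}$. For $g\in\mathcal G$, let $\pi(i|g)$ be proportional to $L_\rho(z_i,g)$. For other $g$, let it be uniform. Then $\pi(i|g)\le(2L_\rho(z_i,g)+1)/n$, so Lemma 13 applies.

Since $v$ is centered, $F=1_{\mathcal G}\,K_\rho v/K_\rho1_n$. Moreover $K_\rho v=T_{1/2}K_{2\rho}v$ has $L^4$ norm at most $2V$. Hölder's inequality gives

$$
\|F-K_\rho v\|_{L^2}\le\big(2n^{-1/10}+n^{-1/20}\big)\,2V\le\eta'V,\qquad\eta'=6n^{-1/20}.
$$

Let $\hat v_\alpha=\frac1n\sum_ih_\alpha(z_i)v_i$ and $m_j^2=\sum_{|\alpha|=j}\|\hat v_\alpha\|^2$. The degree-$j$ part of $K_\rho v$ has norm $\rho^jm_j$, and $m_0=0$. Hence

$$
\sum_j(f_j-\rho^jm_j)^2\le\eta'^2V^2,\qquad f_0\le\eta'V,\qquad f_{>k}\le(2^{1-k}+\eta')V,\tag{9}
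$$

where the last bound uses $\|K_{2\rho}v\|_{L^2}\le2V$.

**Step 3: conclusion.** Let $u_i=b+Az_i+\varepsilon_i$. Then $v_i=-A\bar z+Az_i+(\varepsilon_i-\bar\varepsilon)$. By the first bound in (8), $\|\bar z\|\le\eta$. The same bound shows that $(\hat v_\alpha)_{|\alpha|\le k}$ is within Euclidean distance

$$
\Delta=2\eta\|A\|_F+2\|\varepsilon\|_n
$$

of the Hermite coefficients of $z\mapsto-A\bar z+Az$. Thus $m_1\ge\|A\|_F-\Delta$ and $\sum_{j=2}^km_j^2\le\Delta^2$. We also have $V\le\|A\|_F+\Delta$.

Since $\sum_jD_j\rho^{2j}=(1-\rho^2)^{-k}\le e^{128}$, Cauchy–Schwarz gives $\sum_{j=2}^k\sqrt{D_j}\,\rho^jm_j\le e^{64}\Delta$. We insert this and (9) into Lemma 13, using $\sum_{j\le k}D_j\le4^k$ and $\rho\sqrt k/2=4$:

$$
4m_1\le\big(2+2(\sqrt3/2)^k+4\cdot2^k\eta'\big)V+e^{64}\Delta\le3V+e^{64}\Delta.
$$

The last step holds for large $d$, because $2^k\le d$ and $\log n\ge d/\log d$. It follows that $\|A\|_F\le(7+e^{64})\Delta$. As $\eta\to0$, we conclude that $\|A\|_F\le C\|\varepsilon\|_n$. ∎

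### C.5 Proof of the propositions

By Lemma 10, it suffices to prove rigidity of one cluster, which is a Gaussian sample of size $n/2$. Proposition 5(b) follows from Lemma 12, applied with an exponent strictly between $\kappa_*$ and $\kappa$.

For Proposition 3, the case $r\ge Cd$ is Lemma 11. Otherwise let $k=\lfloor\log_9(r/8)\rfloor$, which is at most $\log d$ for large $d$. If $k\ge1536$, then $k\ge c\log r$ and Lemma 14 applies. If not, $r$ is bounded by an absolute constant. The assumption then gives $n/2\ge e^d$ for $C$ large enough, and Lemma 12 applies because $\mathcal C_r\subseteq\mathcal C_3$. ∎

## Appendix D. Proof of Proposition 5(a)

A $3\times3$ correlation matrix $G$ lies in $\mathrm{CUT}_3$ if and only if $s^\top Gs\ge1$ for all $s\in\{-1,1\}^3$. If this fails, its smallest eigenvalue $\lambda$ is below $1/3$, and

$$
\det G\le\lambda\Big(\frac{3-\lambda}2\Big)^2\le\frac{16}{27}.
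$$

By Gram–Schmidt orthogonalization, the Gram determinant of three independent uniform unit vectors is a product $B_1B_2$ of independent variables $B_l\sim\mathrm{Beta}(\frac{d-l}2,\frac l2)$. Direct integration gives $\mathbb EB_l^{-(d-4)/2}=O(d^{l/2})$. By Markov's inequality, a given triple of the $\hat z_i$ violates a constraint with probability at most $Cd^{3/2}(16/27)^{d/2}$.

The expected fraction of points that belong to a violating triple is therefore at most

$$
Cn^2d^{3/2}e^{-2\kappa_*d}=o(1).
$$

Replace the vectors of these points by new orthonormal vectors, orthogonal to $\mathbb R^d$. A triple containing a new vector has at most one nonzero correlation, so it satisfies the constraints. The resulting Gram matrix thus lies in $\mathcal C_3$. Only a fraction $o(1)$ of the unit vectors has changed, so by (2) its cost is $o(1)$ with high probability. Lemma 1 concludes. ∎

## Appendix E. Proof of Proposition 6

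We prove the rigidity inequality on one cluster, up to an additive $o(1)$, for matrices $Y=\tilde{\mathbb E}\,tt^\top$. Since $\sigma$ is fixed, the proof of Lemma 10 then applies.

Center and whiten the sample. With high probability this changes $\|A\|_F$ by a factor $1+o(1)$. For $n\ge d^C$, all empirical moments of order at most six are then within $d^{-7}$ of their Gaussian values.

Let $\ell_i=b+\langle a,z_i\rangle$ be the least-squares fit of the indeterminate $t$, so that $a$ and $b$ are linear in $t$. Put $v=\|a\|^2$ and $\delta=\|t-\ell\|_n^2$. Then $b^2+v+\delta=1$ on the hypercube, and each term is a sum of squares. Consequently, monomials of degree at most six in $(a,b)$ have pseudo-expectation in $[-1,1]$. Also, for every monomial $M$ of degree at most two in $(v,\delta)$,

$$
0\le\tilde{\mathbb E}[vM]\le\tilde{\mathbb E}v,\qquad0\le\tilde{\mathbb E}[\delta M]\le\tilde{\mathbb E}\delta.\tag{10}
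$$

For each $\Lambda>0$ there is a constant $K_\Lambda$ such that

$$
K_\Lambda(t_i-\ell_i)^2\ge(\ell_i^2-1)^2(\Lambda-\ell_i^2)\qquad\text{for }t_i=\pm1.
$$

For each value of $t_i$, the difference is a nonnegative univariate polynomial of degree six, hence a sum of squares. Multiplying by $(1\pm t_i)^2/4$ and adding gives a sum-of-squares proof of degree eight.

Average over $i$ and apply $\tilde{\mathbb E}$. Replacing the $O(d^6)$ empirical moments by Gaussian ones costs $o(1)$. After substituting $b^2=1-v-\delta$, the Gaussian average of the right-hand side is

$$
\Lambda(4v-2v^2)+vP_1(v)+\delta P_2(v,\delta),
$$

where $P_1$ and $P_2$ have degree at most two and $P_1$ does not depend on $\Lambda$. By (10), a large constant $\Lambda$ gives $\tilde{\mathbb E}v\le C\,\tilde{\mathbb E}\delta+o(1)$.

Finally, let $A_*$ be the linear part of the least-squares fit of the Gram vectors. Then $\|A_*\|_F^2=\tilde{\mathbb E}v$, and this fit has mean squared residual $\tilde{\mathbb E}\delta$. Any other decomposition has $\|\varepsilon\|_n^2\ge\tilde{\mathbb E}\delta+\|A-A_*\|_F^2$. Hence $\|A\|_F^2\le C\|\varepsilon\|_n^2+o(1)$. ∎
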